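# A stopping criterion for convex stochastic multiobjective optimization that adapts to the Pareto front

Claude

*Autonomous unpublished manuscript*

**Keywords:** Multiple objective programming; Multiobjective stochastic optimization; Stopping criterion; Sandwich algorithm; Oracle complexity

**Abstract.** We study the construction of the whole Pareto front of $m$ expectations of bounded, convex, Lipschitz random functions on a compact convex set. We give a stochastic subgradient algorithm which, with high probability, stops by itself and returns an $\varepsilon$-approximation of the front. Let $\mathcal C(\delta)$ be the least number of points and half-spaces that approximate the front within $\delta$ from inside and from outside. Without knowing this number, the algorithm makes $\varepsilon^{-2}\mathcal C(\varepsilon/\Lambda)$ calls to the objectives, up to a factor polynomial in $m$ and $\log(1/\varepsilon)$, where $\Lambda=O(m^4\log(m/\varepsilon))$. Conversely, for every suitably scaled convex front and small $\varepsilon$, any reliable method needs $\varepsilon^{-2}\mathcal C(28m\varepsilon)$ calls, up to such a factor, on some nonsmooth high-dimensional problem with exactly that front. For two or three objectives the bounds agree up to a power of $\log(1/\varepsilon)$. The main tool is an output-sensitive sandwich algorithm that uses inexact weighted sums and allows any number of objectives. We count calls, not arithmetic operations.

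## 1. Introduction

A designer who balances uncertain criteria such as cost, performance and risk wants to see all the available compromises. Simulations are expensive, so the designer also needs to know when the computation can end. A list of good designs does not settle this, since part of the front may not have been found yet.

Mercier, Poirion, and Désidéri (2018) construct the Pareto front of mean objectives by running their stochastic multiple gradient descent algorithm (*SMGDA*) from many initial points. They fix the budget in advance, on the grounds that no efficient stopping criterion exists. Liu and Vicente (2021), who show that the *SMGDA* direction is biased, report the same difficulty. Stopping rules are available for a single objective (Aolaritei, Lévy, Bach, & Jordan, 2026; Lan, Nemirovski, & Shapiro, 2012). For whole fronts and solution paths there are worst-case complexity bounds over classes of smooth problems (Bergou, Diouane, & Kungurtsev, 2020; Cristofari, De Santis, Lucidi, & Liuzzi, 2025; Dong, Grigas, & Gupta, 2025).

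In the deterministic convex case, the front can be enclosed between an inner and an outer polyhedron (Benson, 1998; Rote, 1992). Convergence rates for such methods are known in every dimension (Ararat, Ulus, & Umer, 2024; Lotov, Bushenkov, & Kamenev, 2004). Less is known about their cost relative to the smallest enclosure of the front at hand. For two objectives, Daskalakis, Diakonikolas, and Yannakakis (2016) prove that the chord algorithm is within a logarithmic factor of it. In higher dimension, output-sensitive bounds exist for exact polytopes and exact oracles (Bökler & Mutzel, 2015; Dobkin, Edelsbrunner, & Yap, 1986). Polytopes can be learned from inexact oracles at a fixed accuracy (Bhattacharyya, Kannan, & Kumar, 2024). A nearly minimal list can also be extracted from a fine approximation that has already been computed (Clarkson, 1993; Diakonikolas & Yannakakis, 2008).

In this paper we show that the size $\mathcal C$ of the smallest enclosure governs the cost, for every convex front and any number $m$ of objectives. Put $L=\log(m/\varepsilon)$. We give an algorithm that certifies an $\varepsilon$-approximation after $O(m^6L^3\,\mathcal C(\eta))$ inexact weighted-sum minimizations, where $\eta$ is of order $\varepsilon/(m^4L)$. To our knowledge, no bound linear in $\mathcal C$ with an overhead polynomial in $m$ and $L$ was known. For $m=2$ the chord algorithm has a smaller overhead.

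For bounded convex Lipschitz random objectives this gives a stochastic algorithm with a stopping criterion. We also prove a lower bound for each individual front in a cube of side of order $m^{-1/2}$, for small $\varepsilon$, using nonsmooth problems of high dimension. The two bounds match up to factors polynomial in $m$ and $L$, in the number of calls and in the tolerance at which $\mathcal C$ is evaluated. The algorithm is different from *SMGDA*, but it can be used to test the output of *SMGDA*.

Section 2 presents the deterministic algorithm. Section 3 introduces its stochastic version and proves the upper and lower bounds. Section 4 removes the change of tolerance for $m\le3$ and, on average over $\varepsilon$, for any fixed $m$.

## 2. Certified sandwich algorithm (*CSA*)

Throughout, $m\ge2$, $\mathbf 1=(1,\dots,1)$, and $\Delta$ is the unit simplex of $\mathbb R^m$. Its elements are called weights. Inequalities between vectors are componentwise. The constants $c$, $C$ and those in $O(\cdot)$ are absolute. We use the fact that a subset of the unit ball of a norm on $\mathbb R^m$ contains a $\rho$-net of at most $(3/\rho)^m$ points, for $\rho\le1$.

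### 2.1. Multiobjective problem statement

Let $F:X\to[-1,1]^m$ have compact image, and define the *attainable set*
$$\mathcal A=\operatorname{conv}F(X)+\mathbb R^m_+ .$$
If $X$ and the components of $F$ are convex, the convex hull is superfluous, and the Pareto front is the set of minimal points of $\mathcal A$. For $\lambda\in\mathbb R^m_+$ and $y\in\mathbb R^m$ put
$$\varphi(\lambda)=\min_{z\in\mathcal A}\langle\lambda,z\rangle,\qquad B(y,\lambda)=\langle\lambda,y\rangle-\varphi(\lambda).$$
Thus $B(y,\lambda)$ is the regret of the outcome $y$ under the weight $\lambda$. By the separation theorem,
$$u(y):=\min\{t:\ y+t\mathbf 1\in\mathcal A\}=\max_{\lambda\in\Delta}\,\bigl(-B(y,\lambda)\bigr).\tag{1}$$
In particular $\mathcal A=\{u\le0\}$ and $\partial\mathcal A=\{u=0\}$.

**Definition 1.** An *$\varepsilon$-approximation* of the front is a finite list of pairs $(x^i,y^i)\in X\times\mathbb R^m$ with $F(x^i)\le y^i$ and
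$$\mathcal A+\varepsilon\mathbf 1\subset\mathcal I:=\operatorname{conv}\{y^i\}+\mathbb R^m_+ .$$

Note that $\mathcal I\subset\mathcal A$. In the convex case, every attainable outcome is then matched within $\varepsilon$, in all objectives, by a convex combination of the $x^i$. The coefficients are found from the $y^i$ by linear programming.

**Definition 2.** A point $q$ and a weight $\lambda$ *cover each other within* $\delta$ if $B(q,\lambda)\le\delta$. Let $N_{\rm in}(\delta)$ be the least number of points of $\mathcal A$ that cover $\Delta$ within $\delta$. Let $N_{\rm out}(\delta)$ be the least number of weights that cover $\partial\mathcal A$ within $\delta$. We set
$$\mathcal C(\delta)=N_{\rm in}(\delta)+N_{\rm out}(\delta).$$

By (1), $N_{\rm in}(\delta)$ is the least number of vertices of an inner polyhedron within $\delta$ of $\mathcal A$, and $N_{\rm out}(\delta)$ is the least number of facets of an outer one. For example, if $\mathcal P+\delta\mathbf 1\subset\mathcal A\subset\mathcal P$ for a polyhedron $\mathcal P$, then $\mathcal C(\delta)$ is at most the total number of vertices and facets of $\mathcal P$.

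Suppose that $\mathcal A=Y+\mathbb R^m_+$ with $Y\subset[-r,r]^m$ compact. This always holds with $r=1$. Put $Q_r=\partial\mathcal A\cap[-r,2r]^m$. Every weight has zero regret at some point of $Q_r$, and every point of $Q_r$ has zero regret for some weight. For $q\in Q_r$, the function $B(q,\lambda)=\max_{y\in Y}\langle\lambda,q-y\rangle$ is sublinear in $\lambda$ and $3r$-Lipschitz for $\|\cdot\|_1$.

**Lemma 1.** *If $K$ weights cover $Q_r$ within $\delta\le r/(2m)$, then $N_{\rm out}(7m\delta)\le K$.*

**Proof.** For each given weight $\lambda$, obtain $\lambda'$ by setting to zero the entries that are at most $\delta/r$. Then $\|\lambda-\lambda'\|_1\le m\delta/r\le1/2$.

Let $q\in\partial\mathcal A$. The points $q'=\min(q,2r\mathbf 1)$ and $q''=\min(q,r\mathbf 1)$ belong to $\mathcal A$, and $q'\in Q_r$ because $q'\le q$. Take a given weight with $B(q',\lambda)\le\delta$. Whenever $q_j>2r$,
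$$r\lambda_j\le B(q',\lambda)-B(q'',\lambda)\le\delta,$$
so $\lambda'_j=0$. Hence $B(q,\lambda')=B(q',\lambda')\le(1+3m)\delta$. Normalizing $\lambda'$ at most doubles this bound. □

Applying the lemma with $r=1$ to a $\delta/(21m)$-net of $\Delta$, and taking a minimizer for each weight of the net, gives
$$\mathcal C(\delta)\le2(63m/\delta)^m,\qquad0<\delta\le1.\tag{2}$$

**Definition 3.** A *weighted-sum solver of accuracy $\rho$* returns, for a weight $\lambda$, a pair $(x,y)$ with $F(x)\le y\le\mathbf 1$ and $B(y,\lambda)\le\rho$.

The answers are otherwise arbitrary. An answer may lie in the middle of a nearly flat face and serve very few weights. The next subsection shows how to replace it by an answer that does the work of a vertex of an optimal polyhedron, although that polyhedron is unknown.

### 2.2. Minorants and the snapping step

Fix $0<\varepsilon\le1/2$ and set
$$L=\log\frac m\varepsilon,\qquad\theta=\frac1{12m},\qquad\tau=\frac{\varepsilon}{100mL},\qquad\eta=\frac{\theta^2\tau}{4m}=\frac{\varepsilon}{57600\,m^4L}.\tag{3}$$
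Since $L\ge\log4$, we have $\log(9m/\tau)\le\log900+3L\le8L$ and $\log(m/\eta)=O(L)$.

Let $g:\Delta\to[-3m,3m]$ be convex and continuous. A *minorant* is a linear form $\ell$ on $\mathbb R^m$ with $\ell\le g$ on $\Delta$. A *$\rho$-oracle*, $0<\rho\le1$, returns for $p\in\Delta$ a minorant $\ell_p$ such that $\ell_p\ge-3m$ on $\Delta$ and $\ell_p(p)\ge g(p)-\rho$. We first recall the center of gravity method in the form we need.

**Lemma 2.** *Let $\psi$ be a linear form. With $O(m\log(m/\rho))$ calls to a $\rho$-oracle, one finds a queried point $p$ such that*
$$\ell_p(p)+\psi(p)\le\min_\Delta(g+\psi)+\rho .$$

**Proof.** The set $D_0=\{p\in\Delta:\psi(p)\le\min_\Delta\psi+6m\}$ has dimension $m-1$ and contains a minimizer $p^*$ of $g+\psi$. On $D_0$ this function varies by at most $12m$.

Query the centroid $p_t$ of $D_t$ and put $k_t=\ell_{p_t}+\psi$. If $k_t$ is constant on $\Delta$, return $p_t$. Otherwise let $D_{t+1}=\{p\in D_t:k_t(p)\le k_t(p_t)\}$. A half-space through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume (Grünbaum, 1960). So within $O(m\log(m/\rho))$ steps, some point $q$ of $p^*+\frac{\rho}{12m}(D_0-p^*)$ is removed. At that step
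$$k_t(p_t)<k_t(q)\le(g+\psi)(q)\le\min_\Delta(g+\psi)+\rho .$$
Return the point with the least value $k_t(p_t)$. □

Now let an $\eta$-oracle be given. With each queried point we store $\hat g(p)=\ell_p(p)+\eta$, which lies in $[g(p),g(p)+\eta]$. The *slack* of a minorant $\ell$ is the function
$$s_\ell=g-\ell+\tau\ge\tau .$$

Fix an anchor $p_0\in\Delta$. A *state* consists of an oracle answer $\ell$ and queried points $p_1,\dots,p_m$. Its *potential* is
$$\Phi=\log|\det(p_1,\dots,p_m)|-\sum_{i=1}^m\log s_i+\frac{\ell(p_0)}\tau,\qquad s_i=\hat g(p_i)-\ell(p_i)+\tau\in[\tau,9m].\tag{4}$$
When the determinant is nonzero, $a_i(p)$ denotes the $i$th coordinate of $p$ in the basis $p_1,\dots,p_m$.

The procedure $\mathrm{Snap}(g,p_0)$ starts from $\ell=\ell_{p_0}$ and the canonical basis. For each $i$ and each sign $\pm$, it forms two candidate states.

- **(A)** Apply Lemma 2 with $\psi=-\ell\mp\frac12s_ia_i$, and replace $p_i$ by the point found.
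- **(B)** Replace $\ell$ by the oracle answer at $w/\|w\|_1\in\Delta$, where
$$w=w_0\pm\theta\,\frac{p_i}{s_i},\qquad w_0=\frac{p_0}\tau+\sum_{j=1}^m\frac{p_j}{s_j}.$$

If one of these $4m$ candidates raises $\Phi$ by at least $\theta^2$, the procedure moves to it and repeats. Otherwise it returns $\ell$. Move (A) is a weighted form of the exchange step for barycentric spanners of Awerbuch and Kleinberg (2008).

**Proposition 1.** *Let $\mathcal V$ be any finite family of minorants with $\max_{v\in\mathcal V}v\ge g-\eta$ on $\Delta$. Then $\mathrm{Snap}(g,p_0)$ makes $O(m^5L^2)$ oracle calls, and its output $\ell$ satisfies:*

1. *$s_\ell(p_0)\le\varepsilon/9$;*
2. *for some $v\in\mathcal V$, $\ \frac12s_\ell\le s_v\le\frac32s_\ell$ on all of $\Delta$.*

**Proof.** *Termination and the anchor.* The initial potential is at least $-m\log(9m)+(g(p_0)-\eta)/\tau$. By Hadamard's inequality the determinant in (4) has modulus at most 1. Every state therefore satisfies
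$$\Phi\le-m\log\tau+\ell(p_0)/\tau\le-m\log\tau+g(p_0)/\tau .$$
So there are at most $(1+8mL)/\theta^2=O(m^3L)$ moves, and forming each set of candidates takes $O(m^2L)$ calls. Since $\Phi$ never decreases, we also have $g(p_0)-\ell(p_0)\le\eta+8mL\tau$. Hence $s_\ell(p_0)\le9mL\tau\le\varepsilon/9$.

From now on we consider the final state.

*Consequence of (A).* We claim that
$$s_i\,|a_i(p)|\le2s_\ell(p)\qquad\text{for all }p\in\Delta\text{ and all }i.\tag{5}$$
Otherwise $\min_\Delta(g+\psi)+\tau<0$ for some $i$ and some sign. The point $p'$ found in (A) then satisfies
$$s':=\hat g(p')-\ell(p')+\tau<\tfrac12s_i|a_i(p')|+2\eta .$$
Since $s'\ge\tau\ge8\eta$, this gives $s_i|a_i(p')|/s'>3/2$. Replacing $p_i$ by $p'$ multiplies the determinant by $a_i(p')$. So it raises $\Phi$ by more than $\log(3/2)>\theta^2$, a contradiction.

*Consequence of (B).* Choose $v\in\mathcal V$ with $v\ge g-\eta$ at the point $w_0/\|w_0\|_1$. Fix $i$ and a sign, and let $\ell'$ be the answer obtained in (B). Since $\ell$ and $v$ are minorants,
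$$(v-\ell)(w_0)\ge-\eta\|w_0\|_1,\qquad(\ell'-v)(w)\ge-\eta\|w\|_1 .$$
Moreover $\eta(\|w_0\|_1+\|w\|_1)\le(2m+3)\eta/\tau\le\theta^2$. Adding the two inequalities gives
$$(\ell'-\ell)(w)\ge\pm\theta\,\frac{(v-\ell)(p_i)}{s_i}-\theta^2.\tag{6}$$

Put $r_j=(\ell'-\ell)(p_j)/s_j$. Replacing $\ell$ by $\ell'$ multiplies $s_j$ by $1-r_j>0$. For $r<1$ and $|t|\le1/2$, the inequality $\log z\le z-1$ at $z=(1+t)(1-r)$ gives
$$-\log(1-r)\ge(1+t)r+\log(1+t)-t\ge(1+t)r-t^2 .$$
We use this with $t=\pm\theta$ for $j=i$ and with $t=0$ otherwise. The change in potential is then
$$\frac{(\ell'-\ell)(p_0)}\tau-\sum_{j=1}^m\log(1-r_j)\ge(\ell'-\ell)(w)-\theta^2 .$$
This change is less than $\theta^2$ for both signs. The element $v$ depends neither on $i$ nor on the sign, so (6) yields
$$|(v-\ell)(p_i)|\le3\theta s_i=\frac{s_i}{4m},\qquad i=1,\dots,m.\tag{7}$$

*Conclusion.* By linearity, (7) and (5), every $p\in\Delta$ satisfies
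$$|s_v(p)-s_\ell(p)|=|(v-\ell)(p)|\le\sum_{i=1}^m|a_i(p)|\,\frac{s_i}{4m}\le\tfrac12s_\ell(p).\qquad\square$$

### 2.3. The algorithm and its stopping criterion

We apply the snapping step to two convex functions on $\Delta$, both with values in $[-3m,3m]$:
$$g_1(\lambda)=-\varphi(\lambda),\qquad g_2(p)=u(2mp)=\max_{\lambda\in\Delta}\bigl(\varphi(\lambda)-2m\langle\lambda,p\rangle\bigr).$$

Let a weighted-sum solver of accuracy $\eta/2$ be given. It is an $\eta/2$-oracle for $g_1$, the answer $(x,y)$ being read as the minorant $-\langle\cdot,y\rangle$.

It also provides an $\eta$-oracle for $g_2$, at the price of $O(mL)$ solves per call. Given $p$, apply Lemma 2 to $g_1$ with $\psi=2m\langle\cdot,p\rangle$. This yields a weight $\lambda$ and an answer $y$ with $\langle\lambda,y\rangle-2m\langle\lambda,p\rangle\ge g_2(p)-\eta/2$. The function
$$p'\mapsto\langle\lambda,y\rangle-\eta/2-2m\langle\lambda,p'\rangle$$
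coincides on $\Delta$ with a linear form. It lies between $-3m$ and $g_2$, and it is at least $g_2(p)-\eta$ at $p$.

The algorithm keeps an inner list $\mathcal L_1$ of pairs $(x,y)$ and an outer list $\mathcal L_2$ of minorants of $g_2$. These define two known functions
$$\overline g(p)=\max_{\lambda\in\Delta}\Bigl(\min_{(x,y)\in\mathcal L_1}\langle\lambda,y\rangle-2m\langle\lambda,p\rangle\Bigr),\qquad\underline g=\max_{\ell\in\mathcal L_2}\ell,\tag{8}$$
which satisfy $\underline g\le g_2\le\overline g$.

**Algorithm 1: CSA.**

1. Put $\mathcal L_1=\{\mathrm{Snap}(g_1,\mathbf 1/m)\}$ and $\mathcal L_2=\{\mathrm{Snap}(g_2,\mathbf 1/m)\}$.
2. *Stopping criterion.* If $\max_\Delta(\overline g-\underline g)\le\varepsilon$, return $\mathcal L_1$.
3. Otherwise choose $p$ with $\overline g(p)-\underline g(p)>\varepsilon$, and call the oracle of $g_2$ at $p$.
4. If $\ell_p(p)-\underline g(p)\ge\varepsilon/3$, add $\mathrm{Snap}(g_2,p)$ to $\mathcal L_2$ and go to step 2.
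5. Otherwise take a weight $\lambda$ attaining $\overline g(p)$ in (8), add $\mathrm{Snap}(g_1,\lambda)$ to $\mathcal L_1$ and go to step 2.

**Theorem 1.** *Let $F(X)\subset[-1,1]^m$ be compact, $0<\varepsilon\le1/2$, and $\eta$ be given by (3). With any weighted-sum solver of accuracy $\eta/2$, CSA stops after $O(m^6L^3\,\mathcal C(\eta))$ solves. It returns an $\varepsilon$-approximation with at most $N_{\rm in}(\eta)$ elements.*

**Proof.** The function $g_1$ has a family $\mathcal V_1$ as in Proposition 1 with $N_{\rm in}(\eta)$ elements. The function $g_2$ has such a family $\mathcal V_2$ with at most $N_{\rm out}(\eta)$ elements. Indeed, $q=2mp+g_2(p)\mathbf 1$ lies on $\partial\mathcal A$, and
$$B(q,\lambda)=g_2(p)-\bigl(\varphi(\lambda)-2m\langle\lambda,p\rangle\bigr).$$

After step 1, Snap is only called at anchors where all minorants in the corresponding list are at least $\varepsilon/3$ below the function. In step 4 this follows from the test. In step 5 it follows from
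$$\min_{(x,y)\in\mathcal L_1}\langle\lambda,y\rangle-\varphi(\lambda)\ge\overline g(p)-g_2(p)>\varepsilon-\varepsilon/3-\eta\ge\varepsilon/3.\tag{9}$$

Fix $k\in\{1,2\}$. Proposition 1 assigns an element of $\mathcal V_k$ to each element of $\mathcal L_k$. Suppose that $\ell$ and a later element $\ell'$, with anchor $p'$, are assigned the same $v$. Then
$$g_k(p')-\ell(p')<s_\ell(p')\le2s_v(p')\le3s_{\ell'}(p')\le\varepsilon/3,$$
which contradicts the previous paragraph. So the assignment is injective, and $|\mathcal L_1|\le N_{\rm in}(\eta)$, $|\mathcal L_2|\le N_{\rm out}(\eta)$. Each element costs $O(m^6L^3)$ solves, step 3 included.

It remains to check the output. Let $u_{\mathcal I}$ be the function (1) for the final inner set $\mathcal I$, so that $\overline g(p)=u_{\mathcal I}(2mp)$. Every $y\in[-1,1]^m$ can be written $2mp-t\mathbf 1$ with $p\in\Delta$, by taking $t=2-\langle\mathbf 1,y\rangle/m\ge1$. At termination,
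$$u_{\mathcal I}(y)-u(y)=\overline g(p)-g_2(p)\le\varepsilon .$$
For $y\in\operatorname{conv}F(X)$ we have $u(y)\le0$, and hence $y+\varepsilon\mathbf 1\in\mathcal I$. □

**Remark 1.** The criterion can test a list of pairs with $F(x^i)\le y^i$ produced by another method, such as the final points of *SMGDA* with upper estimates of their values. Use that list as $\mathcal L_1$, and reject it if step 5 is reached. The proof above shows that an accepted list is an $\varepsilon$-approximation. By (9), a rejected list is not an $\varepsilon/4$-approximation. The test takes $O(m^6L^3N_{\rm out}(\eta))$ solves.

**Remark 2.** The centroids and the maximum in step 2 involve only known polyhedral data and require no call to the objectives. We make no claim about their arithmetic cost.

## 3. The stochastic certified sandwich algorithm (*SCSA*)

### 3.1. Probabilistic prerequisites

We use the martingale form of Hoeffding's (1963) inequality. If $Z_t\in[-1,1]$ is adapted to a filtration $(\mathcal F_t)$, then for $a>0$
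$$\mathbb P\Bigl(\frac1T\sum_{t=1}^T\bigl(Z_t-\mathbb E[Z_t\mid\mathcal F_{t-1}]\bigr)\ge a\Bigr)\le e^{-Ta^2/2}.\tag{10}$$

The lower bound needs a standard consequence of covering duality.

**Lemma 3.** *Let a finite family $\mathcal S$ of sets cover a finite set $E$, and suppose that every subcover has at least $K$ members. Then there is a sequence of $K$ elements of $E$ such that each set of $\mathcal S$ contains at most $\log_2(e|E||\mathcal S|)$ of its terms.*

**Proof.** The covering number is at most $1+\log|E|$ times the fractional covering number (Lovász, 1975). By linear programming duality, some probability on $E$ gives each set a mass at most $(1+\log|E|)/K$. Draw $K$ independent elements from it, and let $n_S$ count those in $S$. Then $\mathbb E[2^{n_S}]\le e|E|$. So some draw has $\sum_S2^{n_S}\le e|E||\mathcal S|$. □

### 3.2. Problem statement

Let $W$ be a random variable and $f=(f_1,\dots,f_m)$ a measurable function. We consider
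$$\min_{x\in X}\ F(x)=\bigl(\mathbb E[f_1(x,W)],\dots,\mathbb E[f_m(x,W)]\bigr)\tag{11}$$
under the following hypotheses.

**H1** The set $X\subset\mathbb R^n$ is known, compact and convex, with Euclidean diameter at most 1. The dimension $n$ is arbitrary.

**H2** Each $f_j(\cdot,w)$ is convex, and $|f_j|\le1$ on $X$.

**H3** A measurable choice of subgradients $f_j'(x,w)$ is given, with $\|f_j'(x,w)\|\le1$ on $X$.

The bounds equal to 1 only fix the units. A *call* at $x\in X$ returns $f_j(x,W)$ and $f_j'(x,W)$ for all $j$, with a fresh independent copy of $W$.

For a weight $\lambda$ and an accuracy $\rho$, run $T$ projected stochastic subgradient steps from any $X_1\in X$:
$$X_{t+1}=\Pi_X\bigl(X_t-T^{-1/2}G_t\bigr),\qquad G_t=\sum_j\lambda_jf_j'(X_t,W_t).$$
Then return
$$x=\frac1T\sum_{t=1}^TX_t,\qquad y=\min\Bigl(\mathbf 1,\ \frac1T\sum_{t=1}^Tf(X_t,W_t)+\frac\rho3\mathbf 1\Bigr).\tag{12}$$

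**Algorithm 2: SCSA.** Given $\varepsilon\in(0,1/2]$ and a risk $\alpha\in(0,1)$, run Algorithm 1. Carry out its $k$th solve by (12), with $\rho=\eta/2$ and
$$T_k=\bigl\lceil18\rho^{-2}\log\bigl(2(m+1)k^2/\alpha\bigr)\bigr\rceil .$$

### 3.3. Complexity proofs

#### 3.3.1. Upper bound for SCSA

**Theorem 2.** *Assume H1–H3. With probability at least $1-\alpha$, SCSA stops, returns an $\varepsilon$-approximation with at most $N_{\rm in}(\eta)$ elements, and makes at most*
$$C\,m^{15}L^6\log(e/\alpha)\;\frac{\mathcal C(\eta)}{\varepsilon^2}\tag{13}$$
*calls.*

**Proof.** Consider the $k$th solve, conditionally on the past, and write $T=T_k$. Let $x^*$ minimize $\langle\lambda,F\rangle$. Summing the inequalities
$$\|X_{t+1}-x^*\|^2\le\|X_t-x^*\|^2-2T^{-1/2}\langle G_t,X_t-x^*\rangle+T^{-1}$$
and using convexity gives
$$\frac1T\sum_t\langle\lambda,f(X_t,W_t)-f(x^*,W_t)\rangle\le T^{-1/2}\le\rho/3 .$$
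By (10), except with probability $(m+1)e^{-T\rho^2/18}\le\alpha/(2k^2)$,
$$\frac1T\sum_t\langle\lambda,f(x^*,W_t)\rangle\le\varphi(\lambda)+\frac\rho3,\qquad\frac1T\sum_tF(X_t)\le\frac1T\sum_tf(X_t,W_t)+\frac\rho3\mathbf 1 .$$
These bounds and the convexity of $F$ give $F(x)\le y$ and $B(y,\lambda)\le\rho$.

Hence, with probability at least $1-\alpha$, every solve satisfies Definition 3 and Theorem 1 applies. By (2), every index $k$ that is reached has $\log k=O(mL)$. So $T_k=O(m^9L^3\varepsilon^{-2}\log(e/\alpha))$, and multiplying by the number of solves gives (13). □

#### 3.3.2. Lower bound for each front

Call a method *reliable* if it returns an $\varepsilon$-approximation with probability at least $9/10$ on every problem satisfying H1–H3. It may be adaptive and randomized. It may also be designed to stop early on one particular front.

**Theorem 3.** *There is a constant $c>0$ with the following property. Let $r=1/(12\sqrt m)$, let $Y\subset[-r,r]^m$ be nonempty, compact and convex, and put $\mathcal A=Y+\mathbb R^m_+$. Let $0<\varepsilon\le c\,m^{-3/2}$. For every reliable method there is a problem satisfying H1–H3, with attainable set exactly $\mathcal A$, on which the method makes more than*
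$$\frac{c}{m^3L^3}\;\frac{\mathcal C(28m\varepsilon)}{\varepsilon^2}\tag{14}$$
*calls with probability at least $1/2$.*

**Proof.** We build two families of problems. In the first, the designs on the front are hard to find. In the second, it is hard to exclude better designs. Both use the maximum of coordinates with unknown signs, a classical device for one objective (Braun, Guzmán, & Pokutta, 2017; Nemirovski & Yudin, 1983). Put
$$k=\bigl\lceil\log_2\bigl(e(3/\varepsilon)^{2m}\bigr)\bigr\rceil=O(mL),\qquad d=\Bigl\lfloor\frac1{256\,k\varepsilon^2}\Bigr\rfloor .$$
For $c$ small enough, $d\ge4k\ge20$ and $4\varepsilon\le r/(2m)$.

*Step 1: spreading weights and points.* Take $\varepsilon$-nets of $Q_r$ for $\|\cdot\|_\infty$ and of $\Delta$ for $\|\cdot\|_1$, each with at most $(3/\varepsilon)^m$ elements. On $Q_r\times\Delta$ the function $B$ is 1-Lipschitz in each argument, so each net covers the other within $3\varepsilon$.

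Points that cover the net of $\Delta$ within $3\varepsilon$ cover $\Delta$ within $4\varepsilon$, so there are at least $N_{\rm in}(4\varepsilon)$ of them. Likewise, by Lemma 1, at least $N_{\rm out}(28m\varepsilon)$ weights are needed to cover the net of $Q_r$ within $3\varepsilon$. Lemma 3 and the Lipschitz property now provide:

- **(a)** $K=N_{\rm in}(4\varepsilon)$ weights $\lambda^i$ such that each $q\in Q_r$ has $B(q,\lambda^i)\le2\varepsilon$ for at most $k$ indices;
- **(b)** $K=N_{\rm out}(28m\varepsilon)$ points $q^i\in Q_r$ such that each $\lambda\in\Delta$ has $B(q^i,\lambda)\le2\varepsilon$ for at most $k$ indices.

In both cases $K\le(3/\varepsilon)^m$, and hence $4Kd\le2^k$. Put $N=\lfloor Kd/(8k^2)\rfloor$. We show in each case that some problem with attainable set $\mathcal A$ forces more than $N$ calls with probability at least $1/2$. Since $N+1>K/(4096k^3\varepsilon^2)$, the case with the larger $K$ gives (14).

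*Step 2: the common form.* The design is $x=2(p,\xi)$, where $p\in[-r,2r]^m$ and $\xi=(\xi^1,\dots,\xi^K)\in(\mathbb R^d)^K$ has norm at most $1/8$. Thus H1 holds. For $b=(b^1,\dots,b^K)\in\{-1,1\}^{Kd}$ let
$$h_i(\xi)=\max_{1\le t\le d}b^i_t\,\xi^i_t .$$
The inequality $h_i(\xi)<0$ forces $b^i=-\operatorname{sign}\xi^i$.

The objectives have no noise and take the form $F=p+U(p,\xi)\mathbf 1$. Each function $U$ below is convex and satisfies $|U|\le3r+2\varepsilon+1/8$. Its chosen subgradients have the form $(-\lambda,\zeta)$ with $\lambda\in\Delta$ and $\|\zeta\|\le1$. The subgradients of $F_j$ with respect to $x$ then have norm at most $\sqrt3/2$, so H2 and H3 hold.

We draw $b$ uniformly, independently of the random seed of the method. It suffices to prove the probability bound on average over $b$.

*Step 3: case (a).* Take
$$U=\max\Bigl\{u(p),\ \max_i\bigl(2\varepsilon-B(p,\lambda^i)+h_i(\xi)\bigr)\Bigr\}.$$
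Since $U\ge u(p)$, all outcomes lie in $\mathcal A$. Conversely, let $q\in Q_r$. Take $p=q$, put $\xi^i=-2\varepsilon b^i$ for the at most $k$ indices with $B(q,\lambda^i)\le2\varepsilon$, and put $\xi^i=0$ otherwise. Then $\|\xi\|\le2\varepsilon\sqrt{kd}\le1/8$ and $F=q$. Since $\mathcal A=Q_r+\mathbb R^m_+$, the attainable set is exactly $\mathcal A$.

In a correct output, the pair with the least $\langle\lambda^i,y\rangle$ has a design with $B(p,\lambda^i)+U\le\varepsilon$. This implies $h_i(\xi)\le-\varepsilon$. So a correct output determines $b$.

Return the subgradient of the first active piece, with a fixed choice for $u$. Given the query, an answer is specified by the symbol $u$ or by a triple $(i,t,b^i_t)$. It therefore has at most $2Kd+1\le2^k$ possible values. For a fixed seed there are at most $2^{kN}\le2^{Kd/8}$ runs with at most $N$ calls, and each is correct for at most one $b$. The probability of being correct within $N$ calls is thus at most $2^{-7Kd/8}<1/10$. By reliability, more than $N$ calls are made with probability at least $8/10$.

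*Step 4: case (b).* Let $I(\lambda)=\{i:B(q^i,\lambda)\le2\varepsilon\}$. For each set $I$ that occurs in this way, put $u_I(p)=\sup\{-B(p,\lambda):I(\lambda)=I\}$. Take
$$U_0=\max_I\Bigl(u_I(p)+k^{-1/2}\sum_{i\in I}\max\{h_i(\xi),0\}\Bigr).$$
We have $U_0\ge u(p)$, with equality at $\xi=0$. So the attainable set is again exactly $\mathcal A$.

For $1\le\nu\le K$, define $U_\nu$ by replacing $\max\{h_\nu,0\}$ with $h_\nu$. Evaluate it at the feasible point with $p=q^\nu$, $\xi^\nu=-2\varepsilon\sqrt k\,b^\nu$ and all other blocks zero.

- If $\nu\in I$, the term indexed by $I$ equals $u_I(q^\nu)-2\varepsilon\le-2\varepsilon$.
- If $\nu\notin I$, it equals $u_I(q^\nu)\le-2\varepsilon$.

So $q^\nu-2\varepsilon\mathbf 1$ is attainable for $U_\nu$, and a correct output for $U_\nu$ has $q^\nu-\varepsilon\mathbf 1\in\mathcal I$. This point lies outside $\mathcal A$. Hence no output is correct for both $U_0$ and $U_\nu$.

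Choose subgradients from the first maximizing $I$ and the first maximizing coordinate of each $h_i$. Use the zero piece only when $h_i<0$, and a fixed choice for each $u_I$. Then $U_0$ and $U_\nu$ give the same answer wherever $h_\nu(\xi)\ge0$.

Say that $\nu$ is *hit* if the run on $U_0$ queries a point with $h_\nu(\xi)<0$. With a common seed, the method is correct on both $U_0$ and $U_\nu$ with probability at least $8/10$. The two runs then differ, so $\nu$ is hit. The expected fraction of indices hit is therefore at least $8/10$. Consequently, at least half of the indices are hit with probability at least $6/10$.

Given the query, an answer of $U_0$ is specified by $I$ and by one of $2d+1$ pieces for each $i\in I$. It has at most $(4Kd)^k\le2^{k^2}$ possible values. For a fixed seed there are thus at most $2^{k^2N}\le2^{Kd/8}$ runs with at most $N$ calls.

A fixed sequence of at most $N$ queries hits the different indices independently, each with probability at most $N2^{-d}\le2^{-3d/4}$. Here we used $N\le Kd\le2^k\le2^{d/4}$. By a union bound over runs and sets of indices, the probability that the method makes at most $N$ calls and hits at least half of the indices is at most
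$$2^{Kd/8}\cdot2^K\cdot2^{-3Kd/8}=2^{K(1-d/4)}<1/10 .$$
So more than $N$ calls are made with probability at least $1/2$. □

**Remark 3.** Any bounded convex front can be placed in the cube of Theorem 3 by a change of units. The hard problems are nonsmooth and have dimension $m+Kd$. Smooth or low-dimensional problems with the same front may be easier.

## 4. Illustrations

We now compare *SCSA* with the best method for a given front, at the same tolerance. Let $\mathcal A$ and $\varepsilon$ be as in Theorem 3. Let $N^*(\varepsilon)$ be the least $N$ such that some reliable method stops within $N$ calls, with probability at least $9/10$, on every problem with attainable set $\mathcal A$. Let $N^+(\varepsilon)$ be the bound (13) for $\alpha=1/10$. Theorems 2 and 3 give
$$\frac{N^+(\varepsilon)}{N^*(\varepsilon)}\le C\,m^{18}L^9\,\frac{\mathcal C(\eta)}{\mathcal C(28m\varepsilon)}.\tag{15}$$

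### 4.1. Two and three objectives

**Proposition 2.** *If $m\le3$ and $0<\rho\le\delta\le1$, then*
$$\mathcal C(\rho)\le C\Bigl(\frac\delta\rho\log\frac2\delta\Bigr)^3N_{\rm in}(\delta).$$

**Proof.** Take $N_{\rm in}(\delta)$ points that cover $\Delta$ within $\delta$. The regions where each of them has the least regret form a subdivision of $\Delta$ into intervals or convex polygons. By Euler's formula it can be refined into $O(N_{\rm in}(\delta))$ simplices. On each simplex, $B(z,\cdot)\le\delta$ for one of the points $z$.

Fix such a simplex, with vertices $\mu^1,\dots,\mu^m$, and put $t=\rho/(609\delta)$. Classify its weights $\lambda=\sum_i\beta_i\mu^i$ by the integer parts of the numbers $\log(\beta_i+\delta)/\log(1+t)$. There are $O\bigl((t^{-1}\log(2/\delta))^3\bigr)$ classes.

Two weights $\lambda,\lambda'$ in one class satisfy $|\beta_i-\beta_i'|\le t(\beta_i+\delta)$. Therefore
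$$\lambda'+t\delta\sum_i\mu^i=(1-t)\lambda+\sum_i\gamma_i\mu^i,\qquad0\le\gamma_i\le2t(\beta_i+\delta).$$
Let $q\in Q_1$ have $B(q,\lambda)=0$. Since $B(q,\cdot)-B(z,\cdot)$ is linear,
$$\sum_i\beta_iB(q,\mu^i)=\sum_i\beta_iB(z,\mu^i)-B(z,\lambda)\le\delta .$$
The function $B(q,\cdot)$ is nonnegative, sublinear and 3-Lipschitz. It follows that
$$B(q,\lambda')\le3mt\delta+2t(\delta+3m\delta)\le29t\delta=\rho/21 .$$

Choose one weight in each class of each simplex, and a point of $Q_1$ with zero regret for it. The chosen points cover $\Delta$ within $\rho/21$, and the chosen weights cover $Q_1$ within $\rho/21$. Lemma 1 completes the proof. □

**Corollary 1.** *For $m\le3$, and $\mathcal A$, $\varepsilon$ as in Theorem 3,*
$$N^+(\varepsilon)\le C\log^{15}(1/\varepsilon)\,N^*(\varepsilon).$$

**Proof.** Apply Proposition 2 with $\delta=28m\varepsilon$ and $\rho=\eta$. The last quotient in (15) is then $O(L^6)$. □

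### 4.2. Any fixed number of objectives

**Corollary 2.** *For each $m$ there is $J_0(m)$ such that, for every $\mathcal A$ as in Theorem 3 and every $J\ge J_0(m)$,*
$$\Bigl(\prod_{j=J+1}^{2J}\frac{N^+(2^{-j})}{N^*(2^{-j})}\Bigr)^{1/J}\le J^{Cm}.$$

**Proof.** Put $A_j=\log\mathcal C(2^{-j})$ and $s=\lceil2\log_2J\rceil$. The sequence $A_j$ is nonnegative and nondecreasing. For large $J$ and $\varepsilon=2^{-j}$ with $J<j\le2J$, we have $\eta\ge2^{-j-s}$ and $28m\varepsilon\le2^{-j+s}$. By (15), the logarithm of the $j$th factor is at most $O(\log J)+A_{j+s}-A_{j-s}$. Telescoping and (2) give
$$\sum_{j=J+1}^{2J}(A_{j+s}-A_{j-s})\le2sA_{2J+s}=O(mJ\log J).\qquad\square$$

## 5. Conclusions

For bounded convex Lipschitz objectives, the stochastic construction of a Pareto front admits a stopping criterion whose cost adapts to the front. Up to factors polynomial in $m$ and $\log(1/\varepsilon)$, in both the count and the tolerance, the cost is $\varepsilon^{-2}$ times the size of the smallest polyhedral enclosure. Inner vertices account for finding the designs, and outer facets account for showing that none is missing. Theorem 3 shows that neither term can be dropped in this class of problems.

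The exponents and constants have not been optimized, and we have not tested the method numerically. Two questions remain open here. The first is whether the change of tolerance can be removed at every $\varepsilon$ when $m\ge4$. The second is which quantity replaces $\mathcal C$ when the objectives are smooth.
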